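# Lipschitz Sets and the Fundamental Limits of Analog Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real measurements per sample are needed to reproduce a random signal exactly, with high probability, when the decoder must be Lipschitz. Wu and Verdú found the answer for special memoryless sources, where it equals the Rényi information dimension. We prove coding theorems for every stationary ergodic source. With an arbitrary encoder, the optimal rate is a regularized packing dimension. With a linear encoder, the optimal rate for vanishing error is determined by a cone of secant directions. Neither rate equals the information dimension in general: for memoryless sources, the three quantities can take any values $0\le\alpha\le\beta\le\gamma\le1$. For self-similar sources the linear rate depends on arithmetic, and no compression is possible if two contraction ratios have incommensurable logarithms.

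## 1 Introduction

A real-valued signal is often stored or transmitted through fewer measurements than it has samples. Some regularity must then be imposed on the code, because a single real number can hold the digits of arbitrarily many others. Wu and Verdú [2, 3] proposed to require a Lipschitz decoder, either with an arbitrary encoder or with a linear one. For memoryless mixtures of a discrete and an absolutely continuous distribution, they showed that both optimal rates equal the Rényi information dimension. The rates of general singular sources, and of general sources with memory, were left undetermined.

We approach this problem through an observation of Jiang, Ahn and Wang [1]. A set of signals has a Lipschitz decoder precisely when the encoder has a Lipschitz inverse on that set. The decoder can therefore be removed from the problem, and it remains to ask how much probability such a *Lipschitz set* can carry.

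The answer depends on the type of encoder. For an arbitrary encoder, what matters is how fast the probability of a small cube decays (Theorem 1). For a linear encoder, what matters is which secant directions survive every attempt to discard a small amount of probability (Theorem 2).

These characterizations show that the coincidence of rates found in [2, 3] does not extend to general sources. A memoryless source of information dimension zero can be incompressible for every encoder (Theorem 4). For almost every choice of contraction ratios, a self-similar source is incompressible for linear encoders, however small its dimension (Theorem 3).

The proofs are collected in the Appendix.

## 2 Related Work

For memoryless sources of finite information dimension, Wu and Verdú [2] proved that the rate with a Lipschitz decoder is at least the upper information dimension. They attained this bound for discrete-continuous mixtures and, with nonlinear encoders, for a class of self-similar distributions. In [3] they imposed linearity and Lipschitz continuity together and solved the case of discrete-continuous mixtures. Geiger and Koch [4] point out that no achievability result matches the corresponding lower bound for processes with memory.

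Other results use weaker requirements on the decoder. Alberti et al. [5] allow measurable decoders. Gutman and Śpiewak [6] bound rates for Hölder decoders by mean dimensions, and Barański, Gutman and Śpiewak [7] obtain pointwise Hölder and log-Lipschitz inverses for generic projections.

Several of our tools have precedents in geometric measure theory. Martín and Mattila [8] studied when fractals can be covered by Lipschitz images and by Lipschitz graphs. The covering statement behind Lemma 1 is essentially contained in Balka and Keleti [9]; see also Badger and Schul [10]. We give a direct coding proof. Badger and Naples [11] characterize the measures carried by Lipschitz graphs through a conical Dini condition. Magnification of a self-similar set at a density point appears in Mattila [12], and the role of incommensurable ratios is familiar from Peres and Shmerkin [13]. The use of generic projections goes back to Mañé [14].

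To our knowledge, the present work goes beyond these results in three respects: 1) it gives matching achievability and converse theorems for all stationary ergodic sources; 2) it determines all possible joint values of the two rates and the information dimension; 3) it finds exact linear rates for singular self-similar sources.

## 3 Lipschitz Compression

**Problem Definition.** Let $X_1,X_2,\dots$ be a stationary ergodic real process, and let $\mu_n$ be the law of $X^n=(X_1,\dots,X_n)$. A code consists of a Borel encoder $A:\mathbb R^n\to\mathbb R^k$ and a Lipschitz decoder $G:\mathbb R^k\to\mathbb R^n$. Its error is
$$\mathbb P\{G(A(X^n))\ne X^n\}.$$
A rate $\rho>0$ is $\epsilon$-achievable if, for all large $n$, some code with $k=\lfloor\rho n\rfloor$ has error at most $\epsilon$. The infimum of these rates is $R(\epsilon)$. When $A$ must be linear, the infimum is $\hat R(\epsilon)$. As in the definitions of [2, 3], the Lipschitz constant may depend on $n$.

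Norms are Euclidean and logarithms are binary. We write $\dim$ for upper box dimension. A *cone* is a set invariant under multiplication by nonzero reals, and its dimension is that of its intersection with the unit ball.

**Definition 1** ([1])**.** A set $S\subseteq\mathbb R^n$ is a *Lipschitz set* for $A$ if, for some $\omega>0$,
$$\|x-x'\|\le\omega\|A(x)-A(x')\|\quad\text{for all }x,x'\in S.\tag{1}$$

**Property 1** ([1, 15])**.** There is a Lipschitz $G$ with $G(A(x))=x$ on $S$ if and only if $S$ is a Lipschitz set for $A$.

Two invariants will measure the size of Lipschitz sets. Let $Q_m(x)$ be the half-open dyadic cube of side $2^{-m}$ that contains $x$. We call $m$ its level.

**Definition 2.** The *upper local dimension* and the *packing rate* are
$$D_n(x)=\limsup_{m\to\infty}\frac{-\log\mu_n(Q_m(x))}{m},\qquad \mathsf P=\inf_{n\ge1}\frac{\mathbb E\,D_n(X^n)}{n}.\tag{2}$$

For an open cone $U\subseteq\mathbb R^n\setminus\{0\}$, call $S$ *$U$-free* if $(S-S)\cap U=\varnothing$. The closure of a $U$-free set is $U$-free. Among countable unions of closed $U$-free sets, fix one of maximal $\mu_n$-measure and call it $F_U$. It is obtained as the union of a maximizing sequence, and it contains every $U$-free set up to a null set.

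Let $\mathcal U_n$ be the countable family of cones generated by open balls that have rational center and radius and do not contain $0$.

**Definition 3.** The *essential secant cone* at $x$ is the closed cone
$$T_n(x)=\mathbb R^n\setminus\bigcup\{U\in\mathcal U_n:\ x\in F_U\}.$$
The *secant rate* is
$$\mathsf S=\inf_{n\ge1}\ \inf_A\ \frac{\operatorname{rank}A+\mathbb E\dim\big(\ker A\cap T_n(X^n)\big)}{n},\tag{3}$$
where $A$ ranges over matrices with $n$ columns.

Other choices of the sets $F_U$ change $T_n$ only on a null set. Measurability in (3) is checked in the proof of Lemma 2.

**Example.** A singleton is free for every $U$, so $T_1(x)=\{0\}$ at each atom of $\mu_1$. Taking $n=1$ and $A=0$ shows that $\mathsf S$ is at most the mass of the nonatomic part of $\mu_1$.

**Property 2.** (i) If $S$ is $U$-free for an open cone $U\not\ni0$, then $T_n(x)\cap U=\varnothing$ for almost every $x\in S$.

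(ii) If $\pi:\mathbb R^N\to\mathbb R^n$ selects $n$ consecutive coordinates, then $\pi T_N(x)\subseteq T_n(\pi x)$ for $\mu_N$-almost every $x$.

## 4 Characterization of the Optimal Rates

We begin with arbitrary encoders and a single block length.

**Lemma 1.** *Let $k\ge1$.*

*(i) If $G:\mathbb R^k\to\mathbb R^n$ is Lipschitz, then $D_n\le k$ almost everywhere on $G(\mathbb R^k)$.*

*(ii) For every $\eta>0$, some Borel encoder into $\mathbb R^k$ has a Borel Lipschitz set of measure at least $\mu_n\{D_n<k\}-\eta$.*

The local dimensions are subadditive along the process, which leads to the first coding theorem.

**Theorem 1.** *For every stationary ergodic source and every $0<\epsilon<1$,*
$$R(\epsilon)=\mathsf P.$$
*At any rate above $\mathsf P$ there are codes whose error tends to $0$. At any rate below $\mathsf P$, the error of every sequence of codes tends to $1$.*

No moment, entropy or mixing assumption is needed. For a linear encoder, the relevant set is
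$$\Omega_A=\{x:\ \ker A\cap T_n(x)=\{0\}\}.$$

**Lemma 2.** *Let $A$ be a matrix with $n$ columns.*

*(i) Every Lipschitz set for $A$ lies in $\Omega_A$ up to a null set.*

*(ii) For every $\eta>0$, one row can be appended to $A$ so that the new matrix has a compact Lipschitz set of measure at least $\mu_n(\Omega_A)-\eta$.*

**Theorem 2.** *For every stationary ergodic source and every $0<\epsilon<1$,*
$$\mathsf S-\epsilon\le\hat R(\epsilon)\le\mathsf S.$$
*In particular, $\lim_{\epsilon\downarrow0}\hat R(\epsilon)=\mathsf S$. If each $T_n(X^n)$ is almost surely constant, then $\hat R(\epsilon)=\mathsf S$ for all $0<\epsilon<1$.*

The two terms of (3) correspond to two parts of the encoder. A fixed matrix is applied to each short block, and random measurements across all blocks remove the secant directions left in its kernel.

The cones can be computed for self-similar sources. Take finitely many maps $\varphi_a(t)=r_at+c_a$ with $0<|r_a|<1$, and probabilities $p_a>0$. The associated source is memoryless, with marginal law
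$$\mu=\sum_a p_a\,\mu\circ\varphi_a^{-1}.$$
Assume that its support $C$ is not a single point. The source is *lattice* if all $|r_a|$ are integer powers of one number, and *separated* if the sets $\varphi_a(C)$ are disjoint. Put
$$\Delta=C-C,\qquad \Gamma_n=\overline{\{tv:\ t\in\mathbb R,\ v\in\Delta^n\}}.$$
Let $k_n$ be the least codimension of a subspace that meets $\Gamma_n$ only at $0$.

**Theorem 3.** *For every self-similar source, $T_n(X^n)=\Gamma_n$ almost surely, and*
$$\hat R(\epsilon)=\inf_n\frac{k_n}{n}\qquad(0\le\epsilon<1).\tag{4}$$
*Every larger rate is attained with zero error, and with encoder norm and decoder Lipschitz constant bounded independently of the block length. Moreover:*

*(i) If the source is not lattice, then $k_n=n$ for every $n$, so $\hat R(\epsilon)=1$.*

*(ii) If the source is lattice and separated, then $\dim C\le\hat R(\epsilon)\le\dim\Delta\le2\dim C$.*

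Thus neither the probabilities $p_a$ nor the tolerated error affect the linear rate. A separated source with $\dim C<1/2$ has $\hat R<1$ if and only if it is lattice. The middle-third Cantor source is lattice, but it has $\Delta=[-1,1]$ and hence $\hat R=1$.

Intermediate rates can also be found exactly.

**Corollary 1.** *Let $q\ge2$ and $r\ge1$ be integers. Consider the memoryless source with $X_1=\sum_{i\ge1}\xi_iq^{-ri}$, where the digits $\xi_i$ are i.i.d. with support $I\subseteq\{0,\dots,q-1\}$. If $I-I=\{1-q,\dots,q-1\}$, then $\hat R(\epsilon)=1/r$ for $0\le\epsilon<1$.*

Here $\dim C=\log|I|/(r\log q)$, so the full digit set attains the lower bound in Theorem 3(ii). The factor $2$ is also sharp. Put $h=\lceil\sqrt q\rceil$, and let $I$ consist of $0,\dots,h-1$ and the nonnegative numbers $q-1-jh$ with $j\ge0$. This set satisfies the hypothesis and has at most $2h$ elements, so $\hat R/\dim C\to2$ as $q\to\infty$.

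## 5 Comparison with Information Dimension

Assume that $\lfloor X_1\rfloor$ has finite entropy. The upper information dimension of $X^n$ is
$$\bar d(X^n)=\limsup_{m\to\infty}\frac{H(Q_m(X^n))}{m},$$
and it is written $d(X^n)$ when the limit exists. It differs from $\mathbb E D_n$ in the order of the expectation and the upper limit.

**Corollary 2.** *If the upper limit in (2) is almost surely a limit for every $n$, then*
$$R(\epsilon)=\lim_{n\to\infty}\frac{d(X^n)}n\qquad(0<\epsilon<1).$$
*In particular, $R(\epsilon)=d(X_1)$ for every self-similar source, including those with unequal ratios or overlaps.*

Without such a hypothesis, the known inequalities $d\le R\le\hat R\le1$ are the only restrictions.

**Theorem 4.** *(i) For any $0\le\alpha\le\beta\le\gamma\le1$, there is a bounded memoryless source with*
$$d(X_1)=\alpha,\qquad R(\epsilon)=\beta,\qquad\hat R(\epsilon)=\gamma\qquad(0<\epsilon<1).$$

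*(ii) For every integer $s\ge1$, there is a bounded memoryless source with $D_n(X^n)=\min(n,s)$ almost surely for all $n$.*

In part (ii), the first $s$ terms of the infimum in (2) equal $1$, although $\mathsf P=0$. The infimum therefore cannot be restricted to a fixed range of block lengths, even for memoryless sources.

The table lists some values. The self-similar sources have equal probabilities $p_a$.

| Source | $d$ | $R$ | $\hat R$ |
|---|---|---|---|
| Digits $\{0,1\}$ in base 4 | $1/2$ | $1/2$ | $1/2$ |
| Digits $\{0,1,3\}$ in base 16 | $\log_{16}3$ | $\log_{16}3$ | $1/2$ |
| Middle-third Cantor | $\log_32$ | $\log_32$ | $1$ |
| Two separated maps with ratios $1/1000$, $1/1001$ | $\approx0.1$ | $\approx0.1$ | $1$ |
| Theorem 4 with $\alpha=0$, $\beta=1$ | $0$ | $1$ | $1$ |

## 6 Conclusion

Measuring the probability of Lipschitz sets gives the optimal rates of analog compression with Lipschitz decoding for all stationary ergodic sources. The rate is $\mathsf P$ for arbitrary encoders and, in the limit of vanishing error, $\mathsf S$ for linear encoders. The information dimension is in general only a lower bound.

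Both formulas involve all block lengths, and (3) also involves an optimization over matrices. We have no closed form for general lattice sources. We also do not know whether $\hat R(\epsilon)$ can depend on $\epsilon$ when the secant cones are random; Theorem 2 locates it within $\epsilon$.

## Appendix

**Proof of Property 1.** An $\omega$-Lipschitz decoder that is correct on $S$ gives (1). Conversely, suppose that $S$ is nonempty and satisfies (1), and set
$$G_i(y)=\inf_{x\in S}\big(x_i+\omega\|y-A(x)\|\big).$$
For each $x^0\in S$, (1) and the triangle inequality give $G_i(y)\ge x^0_i-\omega\|y-A(x^0)\|$. Thus $G_i$ is finite and $\omega$-Lipschitz, and $G_i(A(x^0))=x_i^0$. *Q.E.D.*

**Proof of Property 2.** The cone $U$ is a union of cones $U'\in\mathcal U_n$. For each of them, $S\subseteq F_{U'}$ up to a null set. This proves (i).

If $U\in\mathcal U_n$, then $\pi^{-1}F_U$ is a countable union of $\pi^{-1}U$-free sets. By (i), $T_N(x)$ misses $\pi^{-1}U$ for almost every $x$ with $\pi x\in F_U$. Since $\mathcal U_n$ is countable, (ii) follows. *Q.E.D.*

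**Proof of Lemma 1.** (i) The image under $G$ of a bounded cube meets $O(2^{mk})$ cubes of level $m$. Those of measure less than $2^{-m(k+\delta)}$ have total measure $O(2^{-m\delta})$. By the Borel–Cantelli lemma, $D_n\le k+\delta$ almost everywhere on this image. Exhaust $\mathbb R^k$ by cubes and let $\delta\downarrow0$.

(ii) Choose $0<s<k$ and $c>0$ so that
$$S=\{x:\ -\log\mu_n(Q_m(x))\le sm+c\ \text{ for all }m\ge0\}$$
has measure at least $\mu_n\{D_n<k\}-\eta$. The condition at $m=0$ shows that $S$ meets finitely many unit cubes, so $S$ is bounded. Choose an integer $L\ge3$ with $sL+1\le k(L-2)$.

Describe $x\in S$ by the successive cubes $Q_0(x),Q_L(x),Q_{2L}(x),\dots$. Encode each cube by a word of length $\lfloor-\log p\rfloor+1$, where $p$ is its conditional probability given the preceding cube. For the first cube, use its unconditional probability. By Kraft's inequality, each conditional code can be chosen prefix-free. Concatenation gives an infinite bit stream, in which the words up to level $jL$ occupy at most
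$$(sL+1)j+c+1\tag{5}$$
bits.

Cut the stream into groups of $k(L-2)$ bits. Read group $i\ge1$ as $k$ integers $0\le a_{i,l}<2^{L-2}$, and define
$$A_l(x)=\sum_{i\ge1}a_{i,l}2^{-Li},\qquad l=1,\dots,k.$$
Setting $A=0$ outside $S$ gives a Borel map.

Distinct $x,x'\in S$ have distinct streams. If these first differ in group $i$, then
$$\|A(x)-A(x')\|\ge2^{-Li}\Big(1-\frac{2^{L-2}}{2^L-1}\Big)\ge2^{-Li-1}.\tag{6}$$
The streams share their first $(i-1)(sL+1)$ bits or more. Put $j=i-1-\lceil c+1\rceil$. If $j\ge0$, then (5) and the prefix property give $Q_{jL}(x)=Q_{jL}(x')$. Hence $\|x-x'\|\le\sqrt n\,2^{-jL}$, which is a fixed multiple of the last bound in (6). If $j<0$, then (6) is bounded below by a positive constant, while $S$ is bounded. So (1) holds in both cases. *Q.E.D.*

**Proof of Theorem 1.** Regard $D_n$ as a function of the process, and let $\tau$ be the shift. Lemma 1(i), applied to the identity, gives $0\le D_n\le n$ almost surely.

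Consider the cubes $Q\times Q'\subset\mathbb R^n\times\mathbb R^l$ of level $m$ for which
$$\mu_{n+l}(Q\times Q')<m^{-2}\mu_n(Q)\mu_l(Q').$$
Their total $\mu_{n+l}$-measure is at most $m^{-2}$. Almost surely, $X^{n+l}$ lies in such a cube for only finitely many $m$. Taking logarithms and upper limits gives
$$D_{n+l}\le D_n+D_l\circ\tau^n.$$

Kingman's theorem [16] states that a nonnegative integrable sequence with this property, over an ergodic measure-preserving map, satisfies $D_n/n\to\inf_n\mathbb ED_n/n$ almost surely. Thus $D_n/n\to\mathsf P$.

Let $k=\lfloor\rho n\rfloor$. If $\rho<\mathsf P$, Lemma 1(i) bounds the probability of correct decoding by $\mathbb P\{D_n\le k\}$, which tends to $0$. If $\rho>\mathsf P$, then $\mathbb P\{D_n<k\}\to1$. Lemma 1(ii) with $\eta=1/n$ and Property 1 then supply the codes. *Q.E.D.*

**Proof of Lemma 2.** For a finite family $\mathcal F\subseteq\mathcal U_n$, put
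$$U_{\mathcal F}=\bigcup_{U\in\mathcal F}U,\qquad F_{\mathcal F}=\bigcap_{U\in\mathcal F}F_U.$$
A compact set $K$ misses $T_n(x)$ exactly when $x\in F_{\mathcal F}$ and $K\subseteq U_{\mathcal F}$ for some $\mathcal F$. This is a Borel condition on $x$. Counting closed dyadic cubes then shows that the dimension in (3) is a Borel function.

Taking for $K$ the unit sphere of $\ker A$ gives
$$\Omega_A=\bigcup\{F_{\mathcal F}:\ \ker A\setminus\{0\}\subseteq U_{\mathcal F}\}.\tag{7}$$
The condition on $A$ in (7) says that $\|Av\|$ has a positive lower bound on the compact set of unit vectors outside $U_{\mathcal F}$. This condition is open, so $\{(x,A):x\in\Omega_A\}$ is Borel. It also makes every $U_{\mathcal F}$-free set a Lipschitz set. Since $F_{\mathcal F}$ is a countable union of closed $U_{\mathcal F}$-free sets, $\Omega_A$ is a countable union of closed Lipschitz sets.

(i) A set satisfying (1) is free for the open cone $\{v:\|v\|>\omega\|Av\|\}$, which contains $\ker A\setminus\{0\}$. Apply Property 2(i).

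(ii) By inner regularity, choose disjoint compact Lipschitz sets $S_1,\dots,S_J$ of total measure at least $\mu_n(\Omega_A)-\eta/2$. For $b\in\mathbb R^n$, call $x\in S_i$ ambiguous if there is an $x'\in S_j$, with $j\ne i$, such that
$$Ax=Ax',\qquad b\cdot x=b\cdot x'.$$
The set of such pairs $(x,b)$ is closed. For fixed $x$, the first equation has at most $J-1$ solutions $x'$, so $x$ is ambiguous only for $b$ in finitely many hyperplanes. By Fubini's theorem, for some $b$ the ambiguous points form a null set.

Remove this null set and pass to compact subsets $S_j'\subseteq S_j$, losing at most $\eta/2$ in measure. Their images under $x\mapsto(Ax,b\cdot x)$ are disjoint and compact, hence at positive mutual distances. Each $S_j'$ is a Lipschitz set and their union is bounded. The union is therefore a Lipschitz set for the enlarged matrix. *Q.E.D.*

**Proof of Theorem 2.** Suppose that a linear code has error at most $\epsilon$. Property 1 and Lemma 2(i) give $\mu_n(\Omega_A)\ge1-\epsilon$, so the expectation in (3) is at most $\epsilon n$. Hence $\mathsf S\le\hat R(\epsilon)+\epsilon$. If $T_n$ is almost surely constant, then $\Omega_A$ has full measure and the expectation vanishes. In that case $\mathsf S\le\hat R(\epsilon)$.

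For achievability we use the following fact. If $W$ is a closed cone and $l>\dim W$, then a standard Gaussian matrix $B$ with $l$ rows almost surely has no nonzero kernel vector in $W$.

To see this, fix $\dim W<s<l$ and take a $\delta$-net of the unit vectors of $W$ with $O(\delta^{-s})$ elements. If $\|B\|\le M$ and $B$ annihilates a unit vector of $W$, then $\|Bv\|\le M\delta$ for some $v$ in the net. This event has probability $O(\delta^{l-s})$. Let $\delta\to0$ and then $M\to\infty$.

Now fix $n$ and $A$. We may assume that $A$ has $k=\operatorname{rank}A$ rows. Put $\phi=\dim(\ker A\cap T_n(X^n))$. For large $N$, let $J=\lfloor(N-n)/n^2\rfloor$, and take the $nJ$ disjoint blocks of length $n$ that follow the positions
$$s_{ij}=i(nJ+1)+nj,\qquad 0\le i<n,\quad 0\le j<J.$$
These positions cycle through the residues modulo $n$, a standard device for the case where $\tau^n$ is not ergodic [17].

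Let $A'$ apply $A$ to each block and record the at most $n^2+n$ remaining coordinates. By Property 2(ii) and the subadditivity of box dimension under products, almost surely
$$\dim(\ker A'\cap T_N(X^N))\le\sum_{i,j}\phi\circ\tau^{s_{ij}}.\tag{8}$$

By the mean ergodic theorem, $J^{-1}\sum_{j<J}\phi\circ\tau^{nj}$ converges in $L^1$ to a $\tau^n$-invariant function $\phi^*$. By stationarity, $J^{-1}\sum_j\phi\circ\tau^{s_{ij}}\to\phi^*\circ\tau^i$ in $L^1$. The sum of these $n$ limits is $\tau$-invariant, so it equals $n\,\mathbb E\phi$. Therefore the right side of (8), divided by $N$, tends in probability to $\mathbb E\phi/n$.

Fix $\theta>0$ and append $\lceil N(\mathbb E\phi/n+\theta)\rceil$ Gaussian rows to $A'$. By the fact above and Fubini's theorem, there are realizations $A''$ with $\mu_N(\Omega_{A''})\to1$. Lemma 2(ii) and Property 1 give codes with vanishing error and
$$N\Big(\frac{k+\mathbb E\phi}{n}+\theta\Big)+O(1)$$
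measurements. Take the infimum over $\theta$, $A$ and $n$. *Q.E.D.*

**Proof of Theorem 3.** Let $\mathcal G$ be the closed multiplicative subgroup of $(0,\infty)$ generated by the $|r_a|$. We first show that
$$\Lambda\Gamma_n=\Gamma_n\quad\text{for every diagonal matrix $\Lambda$ with entries in }\pm\mathcal G.\tag{9}$$
Since $\Delta=-\Delta$ and $r_a\Delta\subseteq\Delta$, the inclusion $\Lambda\Gamma_n\subseteq\Gamma_n$ holds when the entries are signed products of the $|r_a|$. It extends to quotients of such products by clearing denominators, because $\Gamma_n$ is a cone. It extends to limits because $\Gamma_n$ is closed. Applying it also to $\Lambda^{-1}$ gives (9).

The set $C^n$ is free for the complement of $\Gamma_n$, so $T_n\subseteq\Gamma_n$ almost surely. For the reverse inclusion, it suffices to show that $U\cap\Gamma_n=\varnothing$ whenever some closed $U$-free set $S$ has positive measure.

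Represent each coordinate as
$$X_j=\lim_{l\to\infty}\varphi_{a_{j1}}\circ\cdots\circ\varphi_{a_{jl}}(0),$$
with independent letters of law $(p_a)$. For a word $w$, let $\varphi_w$ be the corresponding composition and $r_w$ its slope. Let $w_{jm}$ be the shortest initial word of coordinate $j$ with $|r_{w_{jm}}|\le2^{-m}$.

As $m$ grows, these words generate an increasing filtration that determines $X^n$. Given the words at step $m$, the law of $X^n$ is the image of $\mu_n$ under $\Phi_m=\varphi_{w_{1m}}\times\cdots\times\varphi_{w_{nm}}$. By martingale convergence, there is a realization along which
$$\mu_n(\Phi_m^{-1}S)\to1.\tag{10}$$

The matrices $\Lambda_m=\operatorname{diag}(r_{w_{jm}}/r_{w_{1m}})$ have entries in $\pm\mathcal G$, with absolute values between $\min_a|r_a|$ and its reciprocal. Along a subsequence they converge to a matrix $\Lambda$ as in (9).

Let $z,z'\in C^n$. Since $C^n$ is the support of $\mu_n$, (10) gives points $z_m,z'_m\in\Phi_m^{-1}S$ that converge to $z,z'$. Because $S$ is $U$-free, $\Lambda_m(z_m-z_m')\notin U$. Because $U$ is open, $\Lambda(z-z')\notin U$. The complement of $U$ is a closed cone containing $0$, so it contains $\Lambda\Gamma_n=\Gamma_n$. This proves that $T_n=\Gamma_n$ almost surely.

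By Lemma 2(i), a linear code with positive probability of success has $\ker A\cap\Gamma_n=\{0\}$, and so has at least $k_n$ measurements. Conversely, this condition makes all of $C^n$ a Lipschitz set, by compactness of the set of unit vectors in $\Gamma_n$. Repeat the resulting code on consecutive blocks and record any leftover coordinates. This gives zero error with uniformly bounded constants, and proves (4).

(i) In the non-lattice case $\mathcal G=(0,\infty)$. The cone $\Gamma_n$ contains $(1,\dots,1)$, so by (9) it contains every vector with nonzero entries. Being closed, it equals $\mathbb R^n$.

(ii) Let $C'$ be any bounded set with $C'-C'\subseteq\Delta$, and let $A$ have rank $k_n$ and satisfy $\ker A\cap\Gamma_n=\{0\}$. Then $(C')^n$ is a Lipschitz set for $A$. If $C'$ contains $M$ points that are $\delta$-separated, the bounded set $A((C')^n)$ contains $M^n$ points that are $\delta/\omega$-separated. Thus $M^n=O(\delta^{-k_n})$, and
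$$\hat R(\epsilon)\ge\dim C'.\tag{11}$$
The choice $C'=C$ gives the lower bound.

For the upper bound, write $\mathcal G=\lambda^{\mathbb Z}$ with $0<\lambda<1$. The exponents of the $|r_a|$ have greatest common divisor $1$. Hence there is an $l_0$ such that every $\lambda^l$ with $l\ge l_0$ is a product of the $|r_a|$. By separation,
$$K=\bigcup_{a\ne a'}\big(\varphi_a(C)-\varphi_{a'}(C)\big)$$
is a symmetric compact subset of $\Delta\setminus\{0\}$. Removing the common initial word of two points shows that each nonzero element of $\Delta$ has the form $\lambda^lu$, with $l\ge0$ and $u\in K$.

Write the nonzero coordinates of $v\in\Delta^n\setminus\{0\}$ in this form, with exponents $l_j$. The vector $\lambda^{l_0-\min_jl_j}v$ still lies in $\Delta^n$, and its norm is at least $c=\lambda^{l_0}\operatorname{dist}(0,K)$. Consequently,
$$\Gamma_n=\{tv:\ t\in\mathbb R,\ v\in\Delta^n,\ \|v\|\ge c\},\tag{12}$$
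since the right side is already closed. It follows that $\dim\Gamma_n\le1+n\dim\Delta$. Theorem 2, with $A=0$ in (3), gives $\hat R\le\dim\Delta$. Finally, $\Delta$ is a Lipschitz image of $C\times C$, so $\dim\Delta\le2\dim C$. *Q.E.D.*

**Proof of Corollary 1.** Put $b=q^r$. By hypothesis,
$$\Delta=\Big\{\sum_{i\ge1}e_ib^{-i}:\ e_i\in\mathbb Z,\ |e_i|\le q-1\Big\}=C'-C',$$
where $C'$ uses all the digits $0,\dots,q-1$. Since $\dim C'=1/r$, (11) gives $\hat R\ge1/r$; its proof did not use separation. This settles the case $r=1$.

For $r\ge2$, we have $C\subseteq[0,(q-1)/(b-1)]\subset[0,1)$, so the source is separated and (12) applies. Let $v=(v_0,\dots,v_{r-1})\in\Delta^r$ have digits $e_{l,i}$. Then
$$\sum_lq^lv_l=\sum_{i\ge1}f_ib^{-i},\qquad f_i=\sum_lq^le_{l,i},\qquad|f_i|\le b-1.$$
Successive reduction modulo $q$ shows that $f_i=0$ only if all $e_{l,i}$ vanish. Also, $f_i=\pm(b-1)$ only if all $e_{l,i}$ equal $\pm(q-1)$ with that same sign.

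Suppose that $v\ne0$ and $\sum_lq^lv_l=0$. The first nonzero term $f_ib^{-i}$ has absolute value at least $b^{-i}$. The tail can cancel it only if every later coefficient equals $-(b-1)\operatorname{sgn}f_i$. This determines all later digits, so there are only countably many such $v$.

Apply the row $(1,q,\dots,q^{r-1})$ to each of $J$ blocks. The kernel meets $\Delta^{rJ}$ in a countable set. Choose one more row that vanishes on none of its nonzero elements. By (12), $k_{rJ}\le J+1$, and (4) gives $\hat R\le1/r$. *Q.E.D.*

**Proof of Corollary 2.** A unit cube has $2^{mn}$ subcubes of level $m$. Therefore, for $t>0$,
$$\mathbb P\Big\{-\log\frac{\mu_n(Q_m(X^n))}{\mu_n(Q_0(X^n))}>m(n+t)\Big\}\le2^{-mt}.$$
Since $H(Q_0(X^n))<\infty$, the ratios in the definition of $D_n$ are uniformly integrable. Their almost sure convergence gives $d(X^n)=\mathbb ED_n$. Theorem 1 and the subadditivity of $\mathbb ED_n$ give the formula.

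Feng and Hu [18] proved that, for every self-similar measure, $\log\mu([x-\delta,x+\delta])/\log\delta$ converges to a constant almost everywhere as $\delta\downarrow0$. To pass to dyadic intervals, let $3Q$ be the union of $Q$ and its two neighbors. Then
$$Q_m(x)\subseteq[x-2^{-m},x+2^{-m}]\subseteq3Q_m(x).$$
The intervals of level $m$ with $\mu(3Q)>m^2\mu(Q)$ have total measure at most $3/m^2$. By Borel–Cantelli, the limit in (2) exists almost surely for $n=1$. It then exists for every $n$, because $\mu_n$ is a product measure, and $d(X^n)=n\,d(X_1)$. *Q.E.D.*

**Proof of Theorem 4.** Put $m_0=0$ and $m_t=(t+1)!$ for $t\ge1$. Call the binary positions in $(m_{t-1},m_t]$ *stage $t$*. Note that $m_{t-1}/m_t\to0$ and $t^2/m_{t-1}\to0$.

(i) Let $p_t=1/\log(t+3)$. Then $p_t\to0$, and $\sum_tp_t^{\,l}=\infty$ for every $l$. Define $X_1=Z+Y$, where the type $Z$ takes the values $0,1,2,3$ with probabilities $1-\gamma,\ \alpha,\ \beta-\alpha,\ \gamma-\beta$. Given the type, generate the binary digits of $Y\in[0,1)$ by the following independent choices.

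- Type 0: all digits are zero.
- Type 1: all digits are fair bits.
- Type 2: stage $t$ is active with probability $p_t$. An active stage is filled with fair bits, and an inactive stage with zeros.
- Type 3: the first $t$ digits of stage $t$ are fair bits, and the others are zero.

The entropy of the first $m$ digits is $m$ for type 1 and $o(m)$ for types 0 and 3. For type 2, it is at most one bit for each stage begun, plus $p_t$ bits for each digit read in stage $t$. This is also $o(m)$. Hence $d(X_1)=\alpha$.

To find $R$, condition on the types of $X_1,\dots,X_n$, and let $n_i$ count those of type $i$. We have
$$-\log\mu_n(Q_m(X^n))=\sum_{j=1}^n-\log\mu_1(Q_m(X_j)).\tag{13}$$
Almost surely each term is at most $m+o(m)$, since $D_1\le1$. The terms of types 0 and 3 are $o(m)$. Thus $D_n\le n_1+n_2$.

With probability at least $(p_t/2)^{n_2}$, every coordinate of type 2 has a nonzero string in stage $t$. These events are independent and their probabilities have infinite sum, so infinitely many occur almost surely. At such a stage, with $m=m_t$, each term of type 1 or 2 in (13) is at least $m_t-m_{t-1}$. Hence $D_n=n_1+n_2$ and $\mathbb ED_n=\beta n$. Theorem 1 gives $R(\epsilon)=\beta$.

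The Example in Section 3 and Theorem 2 give $\hat R(\epsilon)\le\gamma$. For the converse, fix the types and suppose that $n'=n-n_0>\operatorname{rank}A$. Let $S$ satisfy (1). We work in the coordinate subspace $\mathbb R^{n'}$ of the coordinates of nonzero type.

The open cone $U=\{v:\|v\|>\omega\|Av\|\}$ meets this subspace. Hence, for some $L$, its unit cube has two subcubes $Q,Q'$ of level $L$ with $Q-Q'\subseteq U$. The set $S$ is $U$-free. By scaling and translation, every dyadic cube has a subcube, $L$ levels below it, that misses $S$.

For $t\ge L$, given all earlier stages, the first $L$ digits of stage $t$ in the $n'$ coordinates take any prescribed values with probability at least $(p_t2^{-L})^{n'}$. The conditional probability of $S$ is therefore at most
$$\prod_{t\ge L}\big(1-(p_t2^{-L})^{n'}\big)=0.$$
By the law of large numbers, $n'/n\to\gamma$. The error thus tends to $1$ at every rate below $\gamma$, and $\hat R(\epsilon)=\gamma$.

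(ii) Use only type 2, with $p_t=(t+1)^{-1/s}$. Since $\sum_tp_t^s=\infty$, the lower-bound argument following (13), applied to $\min(n,s)$ coordinates, gives $D_n\ge\min(n,s)$.

Since $\sum_tp_t^{s+1}<\infty$, almost surely at most $s$ coordinates are active in each sufficiently late stage. So at most $sm+O(1)$ fair bits are used in the first $m$ positions. If $m$ lies in stage $t$, the realized activity pattern up to that stage has probability at least $2^{-O(nt\log(t+1))}=2^{-o(m)}$. It follows that $\mu_n(Q_m(X^n))\ge2^{-sm-o(m)}$, and so $D_n\le s$. Together with $D_n\le n$, this proves the claim. *Q.E.D.*
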